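# The Limits of Dual-Norm Regularization in Adversarial Training: Sharp Sample Complexity and Optimal Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

A common recommendation in adversarial training is to regularize with the dual of the attack norm. It is supported by Rademacher bounds and by the exact asymptotics of Vilucchio, Tsilivis, Loureiro and Kempe. We determine how much this choice can achieve in their isotropic Gaussian model, in the worst case over teachers that admit a robust classifier. For every $\ell_p$ attack with $p>2$ and every $\ell_r$ penalty, we find the sample complexity up to constant factors. The lower bounds allow any non-increasing convex loss, any penalty strength and any training radius. The dual norm improves on unregularized training by at most a constant factor. For $2<p<\infty$ and a fixed attack radius it needs order $d^{2/p}$ samples, whereas the $\ell_1$ penalty needs order $\log d$ and is optimal among all learners. For Mahalanobis attacks the dual norm can lose a factor of order $d$. Finally, at fixed accuracy, every attack norm admits some norm regularizer that is optimal up to constants.

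## 1 Introduction

Adversarial training, or robust empirical risk minimization (RERM), fits a model to the worst perturbation of each training point. When data are scarce, its success depends on how the model is regularized. Vilucchio et al. (2024) studied this dependence for linear classifiers on Gaussian data. From exact asymptotics and uniform convergence bounds, they concluded that the type of regularization matters more as the attack grows, and that the *dual* of the attack norm is often the best choice.

Their analysis leaves open how large the gain can be, and whether another geometry can gain more. The asymptotic formulas are evaluated numerically for particular teachers, and the uniform convergence results are only upper bounds.

In this work we answer both questions in the minimax sense. We assume about the teacher only that *some* classifier has robust error at most $\delta$, and we ask how many samples are needed to reach robust error $O(\delta)$. For an $\ell_p$ attack of radius $\varepsilon$ with $2<p<\infty$, let $p^\star$ be the dual exponent and $s=\varepsilon^{-2p/(p-2)}$. The answer is as follows.

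| Penalty | Sample complexity | At fixed $\varepsilon,\delta$ |
|---|---|---|
| $\ell_r$, $r\ge p^\star$ (includes the dual norm and ridge) | $\Theta\big(d^{2/p}/(\varepsilon^2\delta)\big)$ | $d^{2/p}$ |
| $\ell_r$, $1<r<p^\star$ | $\Theta\big(s\,(d/s)^{2-2/r}/\delta\big)$ | $d^{2-2/r}$ |
| $\ell_1$, and the best of all learners | $\Theta\big(s\log(ed/s)/\delta\big)$ | $\log d$ |

Our **main contributions** are the following.

1. We prove matching upper and lower bounds for $\ell_r$-regularized RERM, with no logarithmic gaps. Training without any penalty already attains the first row of the table. The dual exponent is therefore exactly the point at which the penalty stops improving the order of the sample complexity.
2. We show that $\ell_1$ is minimax optimal against every $\ell_p$ attack with $p>2$, even among learners that output nonlinear classifiers. No sparsity is assumed, since the existence of a robust classifier forces enough of it.
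3. We construct Mahalanobis attacks for which the dual norm needs $\Omega(d)$ samples to beat chance, while another quadratic penalty needs $O(1)$. For an arbitrary attack, we construct an optimal regularizer from a net of the robust teachers.

### Further related work

**Adversarial training:** Taheri et al. (2020) and Tanner et al. (2024) derive exact asymptotics under ridge regularization. Ribeiro et al. (2023) explain how the attack itself acts as a dual-norm penalty in regression. Sample complexity has also been studied for Gaussian mixtures (Dan et al., 2020) and for separated data (Bhattacharjee et al., 2021).

**Statistical learning theory:** The dual-norm recommendation goes back to Yin et al. (2019) and Awasthi et al. (2020). Their lower bounds concern the Rademacher complexity of a class, rather than the error of the trained classifier. Tsilivis et al. (2024) already noted, from upper bounds and simulations, that the best norm depends on the sparsity of the teacher and of the data. To our knowledge, matching lower bounds as a function of the two geometries were not known.

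**Estimation over $\ell_q$ balls:** The closest earlier result is that of Aolaritei et al. (2025); see also Shang (2026). They show that projection onto an $\ell_q$ ball, $1<q<2$, is suboptimal in the Gaussian sequence model, where thresholding is optimal (Donoho and Johnstone, 1994). Our argument for $r\ge p^\star$ shares their idea of comparing signal and noise coordinates in the optimality conditions. The additional difficulty here is that the loss and the tuning are arbitrary, so the estimator can reweight the samples adaptively. Related work on minimum $\ell_q$-norm interpolation includes Donhauser et al. (2022) and Adamczak et al. (2026).

## 2 Setting Specification

We observe $n$ independent pairs distributed as
$$x\sim\mathcal N(0,I_d),\qquad y=\operatorname{sign}(\langle\theta,x\rangle+\tau\zeta).$$
Here $\theta$ is a unit vector, $\tau\ge0$, and $\zeta\sim\mathcal N(0,1)$ is independent of $x$. This is the probit model of Vilucchio et al. with a fixed teacher. We write $|\cdot|$ for the Euclidean norm.

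Given an attack norm $\|\cdot\|$ and a radius $\varepsilon$, the *robust error* of a Borel classifier $F$ is
$$E_{\rm rob}(F)=\mathbb P\big(\exists\Delta:\ \|\Delta\|\le\varepsilon,\ F(x+\Delta)\ne y\big).$$
Let $\mathrm{OPT}$ be its infimum over all $F$. We call the problem $(\theta,\tau)$ *$\delta$-robust* if $\mathrm{OPT}\le\delta$. For a linear classifier,
$$E_{\rm rob}(w)=\mathbb P\big(y\langle w,x\rangle\le h(w)\big),\qquad h(w):=\varepsilon\|w\|_\star .$$
Thus $w=0$ has error $1$. Nothing below changes if it is assigned error $1/2$.

### 2.1 Regularized Robust ERM

We study minimizers of
$$\mathcal L(w)=\sum_{i=1}^n g\big(y_i\langle w,x_i\rangle-\varepsilon_{\rm tr}\|w\|_\star\big)+\lambda R(w)^r,\tag{1}$$
where $g:\mathbb R\to\mathbb R_+$ is convex and non-increasing, $R$ is a seminorm and $r\ge1$.

An *$\ell_r$ solution* is any minimizer of (1) with $R=\|\cdot\|_r$, for any such $g$, any $\lambda>0$ and any $\varepsilon_{\rm tr}\ge0$. Our lower bounds cover all of these. Our upper bounds use only *standard RERM*, in which $g$ is the hinge or logistic loss and $\varepsilon_{\rm tr}=\varepsilon$.

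**Definition 1 (Sample complexity).** Fix $A\ge1$ and $\delta>0$. Let $n_{\rm opt}$ be the least $n$ for which some learner achieves $E_{\rm rob}\le A\delta$, with probability at least $2/3$, on every $\delta$-robust problem. Let $n_r$ be the same quantity for learners that output an $\ell_r$ solution. These learners may choose $g$, $\lambda$ and $\varepsilon_{\rm tr}$ after seeing the data.

## 3 Sample Complexity of Robust ERM

### 3.1 Results for $\ell_p$ norms

**Assumption 3.1 ($\ell_p$ attacks).** The attack norm is $\ell_p$ with $p\in(2,\infty]$, and $q=p^\star\in[1,2)$. The number $s$ defined by $\varepsilon s^{1/q-1/2}=1$ satisfies $1\le s\le d$.

A unit vector spread evenly over $s$ coordinates has $h(w)=1$. So $s$ measures how many coordinates a robust classifier can afford to use. Define
$$N_1=s\log(ed/s),\qquad N_\nu=s\,(d/s)^{2-2/\nu}\quad(1<\nu<2).$$
In particular, $N_q=d^{2/p}/\varepsilon^2$ when $p<\infty$.

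**Theorem 3.1 (Sample complexity for $\ell_p$ norms).** *Under Assumption 3.1, let $r\in[1,\infty)$ and $\nu=\min(r,q)$. There is $A_0=A_0(p,r)$ such that the following holds for every $A\ge A_0$ and some $c=c(p,r,A)>0$. If*
$$\delta\le c,\qquad \varepsilon\le c\delta,\qquad s\le cd,\tag{2}$$
*then*
$$cN_\nu/\delta\le n_r\le\lceil N_\nu/\delta\rceil,\qquad cN_1/\delta\le n_{\rm opt}\le\lceil N_1/\delta\rceil .$$

The condition $\varepsilon=O(\delta)$ is necessary for $\delta$-robust problems to exist, by Lemma A.1(b) and $h(w)\ge\varepsilon|w|$. The theorem follows from the next two results.

**Theorem 3.2 (Upper bound).** *Under Assumption 3.1, let $\nu=\min(r,q)$ and $\delta\ge\max(\mathrm{OPT},N_\nu/n)$. For suitable constants $C_0,A_0$ depending on $\nu$, put $\lambda_0=C_0n\delta\,(2s^{1/\nu-1/2})^{-r}$. With probability at least $0.9$, every minimizer of standard RERM with penalty $\lambda_0\|w\|_r^r$ has $E_{\rm rob}\le A_0\delta$. If $r\ge q$, the same holds for each $\lambda\in[0,\lambda_0]$.*

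**Theorem 3.3 (Lower bounds).** *Let $A\ge1$. Suppose that Assumption 3.1 and (2) hold, with $c$ small enough in terms of $p$, $A$ and, in (b), $\nu$.*

*(a) If $n\le cN_1/\delta$, every learner has $E_{\rm rob}>A\delta$ with probability at least $0.9$ on some noiseless $\delta$-robust problem.*

*(b) Let $p<\infty$, $1<\nu\le q$ and $1/\delta\le n\le cN_\nu/\delta$. There is a noiseless $\delta$-robust problem on which, with probability at least $0.8$, all $\ell_r$ solutions for all $r\ge\nu$ simultaneously have $E_{\rm rob}>A\delta$.*

To obtain the lower bound on $n_r$ in Theorem 3.1, use (a) when $\nu=1$ or $n<1/\delta$, and (b) otherwise. Note that (2) gives $N_1\ge s\ge\varepsilon^{-2}\ge1/c$.

**Remark 1.** Let $\bar\varepsilon=\varepsilon d^{1/2-1/p}$ be the normalized attack strength, which is held fixed in the proportional limit. Then $d/s=\bar\varepsilon^{\,2p/(p-2)}$. For large $\bar\varepsilon$, fixed $\delta$ and $2<p<\infty$, the required ratio $n/d$ has order
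$$\bar\varepsilon^{\,-2}\ \text{ for the dual norm},\qquad \bar\varepsilon^{\,-2p/(p-2)}\log\bar\varepsilon\ \text{ for }\ell_1 .$$
This confirms that the geometry matters more as the attack grows. However, since Theorem 3.3(b) is uniform in $r$, the minimax-optimal exponent tends to $1$ rather than to $p^\star$.

**Remark 2.** For $p=\infty$, all $\ell_r$ penalties are optimal up to constants. The same is true for $p\le2$, where $n_r\asymp n_{\rm opt}\asymp d/\delta$ if $\varepsilon d^{1/p^\star-1/2}\le\delta/2$, $\delta$ is small, and $d$ is large and even (Appendix C.1). The experiments of Vilucchio et al. use $p\in\{3/2,2,\infty\}$. Our results do not contradict them, since the separation occurs in the range they did not simulate.

For the dual norm, the failure is not confined to one hard teacher.

**Theorem 3.4 (No better than chance).** *Under Assumption 3.1, let $p<\infty$ and $L\ge1$. There is $c=c(p,L)>0$ such that the following holds if $s\le cd$ and $n\le cd^{2/p}/\varepsilon^2$. For every $\tau$ and every teacher with $\|\theta\|_\infty\le L/\sqrt s$, with probability at least $0.9$, all $\ell_r$ solutions with $r\ge q$ have $E_{\rm rob}\ge1/2$.*

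At fixed $\varepsilon$, the choice $L=\sqrt s$ covers every teacher. The dual norm then needs $\Omega(d^{2/p})$ samples to beat a coin flip, while $\ell_1$ reaches error $O(\mathrm{OPT})$ with $O(\log d)$ samples.

### 3.2 Results for Mahalanobis norms

**Assumption 3.2 (Mahalanobis attacks).** The attack norm is $\|\Delta\|=(\Delta^\top\Sigma\Delta)^{1/2}$ with $\Sigma\succ0$. The matrix $H=\Sigma/\varepsilon^2$ has eigenvalues $\sigma_1\ge\dots\ge\sigma_d$, with $\sigma_1\ge1$.

Here $h(w)=|H^{-1/2}w|$. We compare the penalties $\lambda\,w^\top H^{-b}w$ for $b\ge1$. The dual norm corresponds to $b=1$.

**Theorem 3.5 (Mahalanobis norms).** *Under Assumption 3.2, the following hold with absolute constants.*

*(a) Let $\delta\ge\mathrm{OPT}$ and $n\delta\ge1+\sum_j\min(1,\sigma_j^b)$. Standard RERM with $\lambda=C_0n\delta$ has $E_{\rm rob}\le C\delta$ with probability at least $0.9$. For $b=1$, so does every minimizer with $\lambda=0$.*

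*(b) Let $n\le c\operatorname{tr}(H)/\sigma_1^2$. For every $(\theta,\tau)$, with probability at least $0.9$, all minimizers with $b=1$ have $E_{\rm rob}\ge1/2$, for all $g$, $\lambda>0$ and $\varepsilon_{\rm tr}\ge0$.*

For example, take $\sigma_1=\delta^{-2}$ and $\sigma_2=\dots=\sigma_d=1/2$. The top eigenvector is then a $\delta$-robust noiseless teacher. The dual norm needs $\Omega(\delta^4d)$ samples to beat chance, whereas $b=\log_2d$ reaches error $C\delta$ with $\lceil3/\delta\rceil$ samples. By (a), no gap of larger order in $d$ is possible.

## 4 Which Regularization Is Optimal?

All our upper bounds come from one result, valid for any attack norm. Let $P$ be the projection onto $\theta^\perp$. Let $\omega(T)=\mathbb E\sup_{u\in T}|\langle\xi,u\rangle|$, with $\xi$ standard Gaussian, denote the Gaussian width.

**Proposition 1.** *Let $\tau\le\delta$. Suppose that some $\bar w$ satisfies $|\bar w-\theta/\delta|\le1$, $h(\bar w)\le1$ and $R(\bar w)\le1$. Put*
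$$T=\{Pw:\ h(w)\le1,\ R(w)\le1,\ |Pw|\le1\}.$$
*If $n\delta\ge1+\omega(T)^2$, then with probability at least $0.9$ every minimizer of standard RERM with $\lambda=n\delta$ has $E_{\rm rob}\le C\delta$. The constant $C$ is absolute.*

This explains why the dual norm adds so little. The constraint $h(w)\le1$ is supplied by the adversarial loss, and a dual-norm penalty only repeats it. A useful penalty has a unit ball of smaller width that still contains an approximation to every robust teacher. Such a penalty always exists, to the extent that any learner can do better.

**Corollary 1 (An optimal regularizer for every attack).** *Fix any attack, $A\ge1$ and $\delta\le1$. There is a norm $R$, depending only on these, with the following property. If $n\ge(n_{\rm opt}+1)/\delta^3$, standard RERM with regularizer $R$ and a suitable $\lambda$ has $E_{\rm rob}\le CA\delta$, with probability at least $0.9$, on every $\delta$-robust problem.*

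The norm is built from the convex hull of a net, and we do not claim that it is efficiently computable. For $\ell_p$ attacks, the $\ell_1$ norm plays this role and also has the optimal dependence on $\delta$. The upper bounds are proved in Appendix B and the lower bounds in Appendix C.

## 5 Conclusion

We determined the worst-case sample complexity of $\ell_r$-regularized adversarial training for Gaussian data. Against $\ell_p$ attacks, the dual norm gains at most a constant factor over no regularization. For $2<p<\infty$, the $\ell_1$ norm gains an unbounded factor, and no learner improves on it by more than a constant.

Our results measure error up to a constant multiple of the optimum and assume isotropic covariates. Sharp rates for the excess error, and the effect of correlated covariates, are not addressed here.

# Appendix

## A Preliminaries

### A.1 Notation and tools

Let $X$ and $Z$ be the matrices with rows $x_i$ and $z_i=y_ix_i$. Put $t=Z\theta$ and $G=ZP$. The rows of $G$ are standard Gaussian in $\theta^\perp$ and independent of $t$. If $\tau=0$, the $t_i$ are half-normal, with density at most $1$. For fixed $w$, and independent standard Gaussians $\xi_1,\xi_2$,
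$$y\langle w,x\rangle\overset d=\gamma|\xi_1|+\sigma\xi_2,\qquad\gamma=\frac{\langle\theta,w\rangle}{\sqrt{1+\tau^2}},\quad\sigma^2=|w|^2-\gamma^2.\tag{3}$$

Write $\operatorname{rad}(U)=\sup_{u\in U}|u|$. Orthogonal projections do not increase $\omega$. Let $\Gamma$ be a standard Gaussian matrix with $m$ columns, and let $\mathcal A,U$ be bounded sets. Each of the following standard facts holds with probability at least $0.99$, with absolute constants.

- **(F1)** Chevet's inequality (Vershynin, 2018, §8.7):
$$\sup_{a\in\mathcal A,\,u\in U}|\langle a,\Gamma u\rangle|\le C\big(\operatorname{rad}(\mathcal A)\,\omega(U)+\operatorname{rad}(U)\,\omega(\mathcal A)\big).$$
- **(F2)** Gordon's inequality (Gordon, 1988): if $\mathcal A$ consists of unit vectors and $U=-U$, then
$$\inf_{a\in\mathcal A}\sup_{u\in U}\langle a,\Gamma u\rangle\ge\omega(U)-C\operatorname{rad}(U)\,\omega(\mathcal A).$$
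- **(F3)** Symmetrization and contraction (Ledoux and Talagrand, 1991): for a $1$-Lipschitz $\psi$, the average of $\psi$ over the coordinates of $\Gamma^\top a$ is within $C\omega(\mathcal A)/\sqrt m$ of its expectation, uniformly in $a\in\mathcal A$.
- **(F4)** If $\mathcal A$ consists of unit vectors and $\omega(\mathcal A)\le c_0\sqrt m$, then for every $a\in\mathcal A$ at least $m/2$ coordinates of $\Gamma^\top a$ have absolute value at least $1/4$.

Fact (F4) is (F3) applied to a ramp between $1/4$ and $1/2$, since $\mathbb P(|\xi_1|\ge1/2)>0.6$.

### A.2 Error metrics

**Lemma A.1.** *For any attack norm and any unit vector $w$, with absolute constants:*

*(a) $E_{\rm rob}(w)\asymp\min\{1,\ \tau+|w-\theta|+h(w)\}$.*

*(b) $\min(1,\tau)+\min_{w'\in\mathbb R^d}\{|\theta-w'|+h(w')\}\le C\cdot\mathrm{OPT}$. If $\tau=0$, then $\mathrm{OPT}\le h(\theta)$.*

*(c) If $h(w)\ge2\langle\theta,w\rangle$, then $E_{\rm rob}(w)\ge1/2$.*

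*Proof.* (a) The standard error is $\arccos(\gamma)/\pi$. It is comparable to the distance between the unit vectors $(w,0)$ and $(\theta,\tau)/\sqrt{1+\tau^2}$, hence to $\min\{1,\tau+|w-\theta|\}$. The rest of the robust error is the probability that (3) lies in $(0,h(w)]$. If $\gamma\ge0$, the density of (3) on $\mathbb R_+$ lies between one and two times the standard normal density. If $\gamma<0$, the standard error already exceeds $1/2$.

(b) The standard Bayes error is $\arctan(\tau)/\pi$, which bounds the first term. For the second we use a translation attack, as Bhagoji et al. (2019) do for Gaussian mixtures.

Take $v$ with $\|v\|\le\varepsilon$, $|v|\le1$ and $\langle\theta,v\rangle\ge0$, and perturb $x$ by $-yv$. Let $\rho$ be the standard Gaussian density on $\mathbb R^d$. On the slab $|\langle\theta,x\rangle|<\langle\theta,v\rangle$, the joint density of the perturbed point and the label $\pm1$ is at least $\rho(x\pm v)/2$. Hence every classifier has robust error at least
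$$\frac12\int_{\rm slab}\rho(x)\,e^{-1/2-|\langle v,x\rangle|}\,dx\ \ge\ c\,\langle\theta,v\rangle .$$
The last step uses $|\langle v,x\rangle|\le1+|\langle Pv,x\rangle|$ on the slab. The support function of an intersection is the infimal convolution of the support functions, so $\max_v\langle\theta,v\rangle=\min_{w'}\{|\theta-w'|+h(w')\}$.

If $\tau=0$, then $E_{\rm rob}(\theta)=\mathbb P(|\xi_1|\le h(\theta))\le h(\theta)$.

(c) The cases $\gamma\le0$ and $\sigma=0$ are immediate. Otherwise $h(w)\ge2\gamma$, so the robust accuracy is at most $\frac12+\mathbb E\psi(|\xi_1|-2)$, where $\psi(u)=\Phi(\gamma u/\sigma)-\frac12$. The function $\psi$ is odd, increasing and concave on $\mathbb R_+$. Therefore
$$\mathbb E\psi(|\xi_1|-2)\le\psi(1)\big(-\mathbb P(|\xi_1|\le1)+\mathbb E[|\xi_1|;\,|\xi_1|>2]\big)\le0.\qquad\square$$

## B Upper Bounds

### B.1 Proof of Proposition 1

We use the usual localization argument for convex objectives. Let $\Lambda$ be a large absolute constant. We may assume $\Lambda\delta\le1$, since the claim is otherwise trivial. Both losses satisfy $g(u)\ge(1-u)_+/5$ and $\int_u^\infty g\le C(1+u^2)$.

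For $\bar w$, the parameters in (3) satisfy $\gamma\ge1/(2\delta)$ and $\sigma^2\le5$. Integrating first over $\xi_1$ gives
$$\mathbb E\,g(\gamma|\xi_1|+\sigma\xi_2-1)\le\gamma^{-1}\,\mathbb E\int_{\sigma\xi_2-1}^\infty g\le C\delta .$$
So with probability at least $0.99$ we have $\mathcal L(\bar w)\le C_1n\delta$, where $C_1\ge1$ does not depend on $\Lambda$.

Let $M(w)=1+|Pw|+h(w)$. We claim that every minimizer satisfies $M(\hat w)\le\Lambda\delta\langle\theta,\hat w\rangle$. By Lemma A.1(a), this proves the proposition.

The vector $\bar w$ satisfies this inequality strictly. If $\hat w$ violates it, some $w$ on the segment between them has $M:=M(w)=\Lambda\delta\langle\theta,w\rangle$. By convexity, $\mathcal L(w)\le C_1n\delta$. Hence $R(w)\le C_1$, and $u:=Pw/M$ lies in $C_1T$.

The set $I=\{i:t_i\le\Lambda\delta/10\}$ has at least $\Lambda n\delta/40$ elements with probability at least $0.99$. Let $\psi(x)=((-x)_+-x)/2$, so that $(b-x)_+\ge b/2+\psi(x)$ for $b\ge0$. For $i\in I$,
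$$\big(1+h(w)-\langle z_i,w\rangle\big)_+\ge M\Big(\frac{1-|u|}2+\psi\big((Gu)_i\big)-\frac1{10}\Big).$$
For fixed $u$ with $|u|\le1$, we have $\mathbb E\psi((Gu)_i)=|u|/(2\sqrt{2\pi})$, so the bracket has mean at least $0.09$. By (F3), conditionally on $t$, its average over $I$ differs from its mean by at most $C\omega(C_1T)/\sqrt{|I|}\le C'/\sqrt\Lambda\le0.04$, uniformly over $C_1T$.

Since $M\ge1$, we get $\mathcal L(w)\ge|I|/100\ge\Lambda n\delta/4000$. This is a contradiction for $\Lambda>4000C_1$. $\square$

### B.2 Proofs of Theorems 3.2 and 3.5(a)

Put $\delta'=C_0\delta$ with $C_0$ large. We may assume $\delta'<1$. By Lemma A.1(b), $\tau\le\delta'$ and some $w^\circ$ has $|\theta-w^\circ|+h(w^\circ)\le\delta'$. In each case we apply Proposition 1 with $\delta'$.

**$\ell_p$ norms.** Let $w'$ keep the $\lceil s\rceil$ largest entries of $w^\circ$. Stechkin's inequality (Foucart and Rauhut, 2013, Ch. 2) gives
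$$|w^\circ-w'|\le s^{1/2-1/q}\|w^\circ\|_q=h(w^\circ).$$
Thus $\bar w=w'/\delta'$ has $|\bar w-\theta/\delta'|\le1$ and $h(\bar w)\le1$. By Hölder's inequality,
$$\|\bar w\|_r\le\|\bar w\|_\nu\le(2s)^{1/\nu-1/q}/\varepsilon\le\rho_0:=2s^{1/\nu-1/2}.$$
Take $R=\|\cdot\|_r/\rho_0$, or any smaller nonnegative multiple if $r\ge q$. In both cases, $h(w)\le1$ and $R(w)\le1$ together imply $\|w\|_\nu\le\rho_0$. It remains to show $\omega(T)^2\le CN_\nu$.

If $\nu>1$, then $\omega(T)\le\rho_0\,\mathbb E\|\xi\|_{\nu^\star}\le C\rho_0d^{1-1/\nu}=2C\sqrt{N_\nu}$.

If $\nu=1$, split $w$ into its $\lceil s\rceil$ largest entries $w_{\rm head}$ and the rest $w_{\rm tail}$. Then $\|w_{\rm tail}\|_1\le2\sqrt s$ and $\|w_{\rm tail}\|_\infty\le2/\sqrt s$. So $|\langle\xi,w_{\rm tail}\rangle|$ is at most $2/\sqrt s$ times the sum of the $\lceil s\rceil$ largest $|\xi_j|$, and the tails have width at most $C\sqrt{N_1}$. Also $|w_{\rm tail}|\le2$, so $|Pw_{\rm head}|\le3$. The vectors $Pw_{\rm head}$ lie in $\binom d{\lceil s\rceil}$ subspaces of dimension at most $\lceil s\rceil$, so they too have width at most $C\sqrt{N_1}$.

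**Mahalanobis norms.** Define the head of a vector as its component along the eigenvectors with $\sigma_j\ge1$, and the tail as the rest. Let $R(w)=|H^{-b/2}w|$. Since $|w^\circ_{\rm tail}|\le h(w^\circ)$ and $R\le h$ on heads, $\bar w=w^\circ_{\rm head}/\delta'$ is admissible.

If $R(w)\le1$, then $|w_{\rm tail}|\le1$, and these tails have width at most $(\sum_{\sigma_j<1}\sigma_j^b)^{1/2}$. If also $|Pw|\le1$, then $Pw_{\rm head}$ has norm at most $2$ and lies in a subspace of dimension at most $\#\{j:\sigma_j\ge1\}$. Hence $\omega(T)^2\le C\sum_j\min(1,\sigma_j^b)$. For $b=1$, the constraint $h(w)\le1$ alone gives this bound, so we may take $R=0$. $\square$

### B.3 Proof of Corollary 1

We use the counting argument of Benedek and Itai (1991). Let $\mathcal N$ be a maximal $13A\delta$-separated set of teachers of $\delta$-robust problems. A classifier with error at most $A\delta$ on such a problem disagrees with $\operatorname{sign}\langle\theta,x\rangle$ with probability at most $2A\delta$. Two members of $\mathcal N$ disagree with probability at least $13A\delta/\pi>4A\delta$. So each classifier succeeds for at most one member.

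Given the covariates and its internal randomness, a learner using $n_{\rm opt}$ samples has at most $2^{n_{\rm opt}}$ possible outputs. Summing its success probabilities over $\mathcal N$ gives $\frac23|\mathcal N|\le2^{n_{\rm opt}}$.

For $\theta'\in\mathcal N$, let $w_{\theta'}$ attain the minimum in Lemma A.1(b). Then $|w_{\theta'}|\le2$. Put $\delta'=C_0A\delta$, and let $R$ have unit ball
$$\frac1{\delta'}\operatorname{conv}\big(\{\pm w_{\theta'}:\theta'\in\mathcal N\}\cup\{w:|w|\le d^{-1/2}\}\big).$$
Its width is at most $C\sqrt{n_{\rm opt}+1}/\delta'$. For large $C_0$, Proposition 1 applies with $\delta'$ and $\bar w=w_{\theta'}/\delta'$, where $\theta'$ is the member of $\mathcal N$ nearest to $\theta$. $\square$

## C Lower Bounds

### C.1 The hard teachers and proof of Theorem 3.3(a)

Let $\beta=C_2A\delta$, which is at most $1/2$ by (2). By Lemma A.1(a), we can fix the absolute constant $C_2\ge7$ so that, for unit $w$,
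$$E_{\rm rob}(w)\le A\delta\quad\Longrightarrow\quad|w-\theta|+h(w)\le\beta/4.\tag{4}$$
Define $\kappa$ by $\kappa^{1/q-1/2}=1/(2C_2A)$, and let $k=\lfloor\kappa s\rfloor$. Since $s\ge\varepsilon^{-2}\ge c^{-4}$, we have $k\ge\kappa s/2$. For $S\subset\{2,\dots,d\}$ of size $k$, take $\tau=0$ and
$$\theta=\sqrt{1-\beta^2}\,e_1+\beta f,\qquad f=\mathbf 1_S/\sqrt k.\tag{5}$$
Then $h(\theta)\le\varepsilon+\beta\kappa^{1/q-1/2}=\varepsilon+\delta/2\le\delta$, so the problem is $\delta$-robust.

There are at least $((d-1)/4k)^{k/2}$ such sets with pairwise intersections smaller than $k/2$ (Foucart and Rauhut, 2013, Lemma 10.12). The logarithm of this number is at least $\kappa N_1/4$. The corresponding teachers disagree pairwise with probability at least $\beta/\pi>2A\delta$. So a classifier with error at most $A\delta$ identifies $S$.

Draw $S$ uniformly from this family, and let $\mathsf h_2$ be the binary entropy. Conditioning each label only on the first coordinate of its input,
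$$I(S;\text{data})\le n\,\mathbb E\,\mathsf h_2\big(\Phi(\xi_1\sqrt{1-\beta^2}/\beta)\big)\le Cn\beta .$$
By Fano's inequality, the average success probability is at most $4(Cn\beta+\log2)/(\kappa N_1)$. This is below $0.1$ when $c$ is small. $\square$

*The case $p\le2$ of Remark 2.* Replace $e_1$ by $\mathbf 1/\sqrt d$. Let $f$ range over $e^{\Omega(d)}$ vectors in $\{\pm d^{-1/2}\}^d$ with zero sum and mutual distances at least $1$, which exist by the Gilbert–Varshamov bound. Then $h(\theta)\le2\varepsilon d^{1/p^\star-1/2}\le\delta$, and the same argument gives $n_{\rm opt}\gtrsim d/\delta$. The upper bound is Proposition 1 with $\bar w=w^\circ/\delta'$, with $R$ a small multiple of $\|\cdot\|_r$, and with $\omega(T)\le\sqrt d$.

### C.2 Optimality conditions

Let $q,r>1$, let $\hat w\ne0$ be an $\ell_r$ solution, and put $w=\hat w/|\hat w|$. Stationarity of (1) gives weights $a_i\in-\partial g(\langle z_i,\hat w\rangle-\varepsilon_{\rm tr}\|\hat w\|_q)$ such that $v:=Z^\top a$ satisfies
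$$v_j=\phi(w_j),\qquad\phi(x)=\operatorname{sign}(x)\big(\lambda_1|x|^{r-1}+\lambda_2|x|^{q-1}\big),\qquad\lambda_1>0,\ \lambda_2\ge0.\tag{6}$$
Since $v\neq0$, we can rescale $a,\lambda_1,\lambda_2$ so that $|a|=1$. Since $g$ is non-increasing and convex,
$$a\ge0,\qquad\langle z_i,w\rangle<\langle z_j,w\rangle\ \Longrightarrow\ a_i\ge a_j.\tag{7}$$

We use nothing else about the estimator. The events below do not depend on $g$, $\lambda$, $\varepsilon_{\rm tr}$ or $r$, which gives the uniformity in Theorem 3.3(b).

Fix a teacher (5), and put $m=n\beta$, so that $1\le m\le cC_2AN_\nu$. We show that (6), (7) and the conclusion of (4) are incompatible. Constants $C$ depend only on $p$ and $\nu$, and $c$ is chosen last. Each of the two cases uses at most ten events, each of probability at least $0.99$.

### C.3 Proof of Theorem 3.3(b) for $\nu\le r\le q$

The coordinate $e_1$ costs little in either penalty, which forces the weights onto samples near the decision boundary. We then show that spreading the weights would lower the weighted margin, which (7) forbids.

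**Step 1: the weights sit near the boundary.** Let $\mu=\beta/\sqrt k$. The function $\phi$ is odd, increasing and concave on $\mathbb R_+$. Therefore $\phi(x)\ge\phi(\mu)(1-2|x-\mu|/\mu)$ for all real $x$. By (4), $\sum_{j\in S}|w_j-\mu|\le k\mu/4$. Hence
$$\beta\langle v,f\rangle=\mu\sum_{j\in S}v_j\ge k\mu\,\phi(\mu)/2 .$$
Since $r\le q$, we also have $0\le v_1\le\phi(1)\le\mu^{1-q}\phi(\mu)$. Moreover $k\mu^q=(\beta k^{1/q-1/2})^q\ge(\delta/3\varepsilon)^q\ge2$. It follows that $v_1\le\beta\langle v,f\rangle$, and so
$$\langle a,t\rangle=\langle v,\theta\rangle\le2\beta\langle v,f\rangle=2\beta^2\langle a,t\rangle+2\beta\langle a,Gf\rangle .$$
Thus $\langle a,t\rangle\le4\beta\langle a,Gf\rangle$. Using $a\ge0$,
$$\langle a,t\rangle\le\langle a,8\beta Gf-t\rangle\le|(8\beta Gf-t)_+|\le C_3\beta\sqrt m.\tag{8}$$
The last step is Markov's inequality, since $\mathbb E(x-t_i)_+^2\le x_+^3/3$ and $Gf$ is independent of $t$.

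For $B\ge1$, let $\mathcal A_B=\{a'\ge0:|a'|\le1,\ \langle a',t\rangle\le B\beta\sqrt m\}$. For $a'\in\mathcal A_B$ and any $\xi\in\mathbb R^n$,
$$\langle a',\xi\rangle\le B\sqrt m+|(\xi-t/\beta)_+| .$$
Apply this with $\xi=\mathbf 1$ and with Gaussian $\xi$, and use Markov's inequality over $t$. For all $B\ge1$ we obtain
$$\sup_{a'\in\mathcal A_B}\|a'\|_1\le CB\sqrt m,\qquad\omega(\mathcal A_B)\le CB\sqrt m.\tag{9}$$
These sets depend only on $t$, and $a\in\mathcal A_{C_3}$ by (8).

**Step 2: the weighted margin is large.** Since $N_\nu\le d$, the ratio $m/d$ is small. So (F2) and (9) give $|v|\ge|G^\top a|\ge\sqrt d/2$.

Let $[w]_b=(d^{-1}\sum_j|w_j|^b)^{1/b}$, which is non-decreasing in $b>0$. Since $2r-2\le r$ and $2q-2\le q$, equation (6) gives $|v|/\sqrt d\le\lambda_1[w]_r^{r-1}+\lambda_2[w]_q^{q-1}$. With $D=d\,[w]_\nu=d^{1-1/\nu}\|w\|_\nu$, we get
$$\langle a,Zw\rangle=\langle v,w\rangle=d\big(\lambda_1[w]_r^r+\lambda_2[w]_q^q\big)\ge D\,|v|/\sqrt d\ge D/2 .$$
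By Hölder's inequality and (4),
$$D\ge d^{1-1/\nu}k^{1/\nu-1/2}\langle w,f\rangle\ge D_0:=\tfrac12\beta\sqrt{\kappa N_\nu}.$$
Put $w'=(D_0/D)w$. Then $\langle a,Zw'\rangle\ge D_0/2$ and $\langle\theta,w'\rangle\le1$. Also, $Pw'$ lies in the deterministic set
$$U=\{Pu:\ |Pu|\le\beta,\ d^{1-1/\nu}\|u\|_\nu\le D_0\},\qquad\omega(U)\le CD_0 .$$

**Step 3: spreading the weights.** Let $L$ be a large constant. By (2) we may assume $L\beta\le1$. Then $J=\{i:t_i\le L\beta\}$ has at least $Lm/4$ elements with probability at least $0.99$.

Rearrange the entries of $a$ to be non-increasing in $t_i$, which does not increase $\langle a,t\rangle$. Then replace the entries on $J$ by their average, and call the result $a'$. It is a convex combination of permutations of $a$. So (7) and the rearrangement inequality give $\langle a,Zw'\rangle\le\langle a',Zw'\rangle$.

Every entry of $a'$ is at most $\|a\|_1/|J|$. By (8) and (9),
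$$|a'|^2\le\|a\|_1^2/|J|\le C/L,\qquad\langle a',t\rangle\le L\beta\|a\|_1+\langle a,t\rangle\le CL\beta\sqrt m .$$
Apply (F1), conditionally on $t$, to $U$ and the set $\{a''\in\mathcal A_{CL}:|a''|^2\le C/L\}$. This gives
$$D_0/2\le\langle a',t\rangle+\langle a',Gw'\rangle\le C\big(D_0/\sqrt L+L\beta\sqrt m\big),$$
with $C$ independent of $L$. Choose $L$ so that $C/\sqrt L\le1/4$. Then $\kappa N_\nu\le C'm$, which is false for small $c$. $\square$

### C.4 Proof of Theorem 3.3(b) for $r\ge q$

Now $e_1$ need not be cheap. Instead, we show that the weights are nearly monotone in $t$, and hence lie in a set of small width.

Write $N=N_q\ge N_\nu$ and $K=\lceil\eta N\rceil$, where $\eta$ is a small constant chosen below. Since $n\le N/\varepsilon\le N^{3/2}$ and $N\ge s\ge c^{-4}$, taking $c$ small ensures that $4\sqrt n$, $m$ and $s$ are all at most $K$.

**Step 1: the margins are nearly ordered like $t$.** Condition on $t$ and relabel so that $t_1<\dots<t_n$. By the Dvoretzky–Kiefer–Wolfowitz inequality, every interval of length $x$ contains at most $nx+4\sqrt n$ of the $t_i$. Hence
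$$n|t_i-t_j|\ge\pi_{ij}:=(|i-j|-K)_+ .$$
Let $\mathcal D_j=\{\chi\in[-1,1]^n:\sum_i\pi_{ij}|\chi_i|\le K^2\}$ and $\mathcal D=\bigcup_j\mathcal D_j$. For $\chi\in\mathcal D_j$ and $\xi\in\mathbb R^n$,
$$\sum_i|\chi_i\xi_i|\le K+\sum_i(|\xi_i|-\pi_{ij}/K)_+ .\tag{10}$$
If the $\xi_i$ are identically distributed, the right side has expectation at most $CK(1+\mathbb E\xi_1^2)$. Taking $\xi=\mathbf 1$ gives $\operatorname{rad}(\mathcal D)\le C\sqrt K$. Taking $\xi$ Gaussian gives $\omega(\mathcal D_j)\le CK$. By Gaussian concentration, $\omega(\mathcal D)\le CK+C\sqrt{K\log n}\le C'K$.

By (4), the rescaled margin vector $Zw/\langle\theta,w\rangle$ equals $t+Gu$ for some $u$ in
$$U=\{Pu':|Pu'|\le\beta,\ h(u')\le\beta\},\qquad\omega(U)\le(\beta/\varepsilon)\,\mathbb E\|\xi\|_p\le C\beta\sqrt N .$$
By (F1), $|\langle\chi,Gu\rangle|\le C\beta N$ on $\mathcal D\times U$.

List the samples by increasing margin, breaking ties by decreasing weight. Let $J_j$ be the first $j$ samples in this list, and let $\chi=\mathbf 1_{J_j}-\mathbf 1_{\{1,\dots,j\}}$. Then $\langle\chi,t+Gu\rangle\le0$, while $\langle\chi,t\rangle=\sum_i|\chi_i||t_i-t_j|$. Therefore
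$$\sum_i\pi_{ij}|\chi_i|\le n\,|\langle\chi,Gu\rangle| .$$
If the left side exceeded $K^2$, we could scale $\chi$ down until it equals $K^2$. That would give $K^2\le CmN$, which is false for small $c$. Thus
$$\mathbf 1_{J_j}-\mathbf 1_{\{1,\dots,j\}}\in\mathcal D_j\quad\text{for every }j.\tag{11}$$

**Step 2: the weights lie in a set of small width.** Let $\mathcal A$ be the set of nonnegative unit vectors that are non-increasing along some ordering satisfying (11). This set is deterministic, and $a\in\mathcal A$ by (7). We claim that $\omega(\mathcal A)\le C\sqrt K$.

This is trivial if $n<K$. Otherwise, write $a'\in\mathcal A$ as $\sum_j\alpha_j\mathbf 1_{J_j}$ with $\alpha_j\ge0$. The terms with $j<K$ form a vector of norm at most $1$ supported on $J_K$. The sum $\sum_{j\ge K}\alpha_j$ is the $K$-th largest entry of $a'$, so it is at most $K^{-1/2}$. Hence
$$|\langle a',\xi\rangle|\le\Big(\sum_{i\le K}\xi_i^2+\sup_{\chi\in\mathcal D_K}\sum_i|\chi_i|\xi_i^2\Big)^{1/2}+\frac1{\sqrt K}\Big(\max_j\Big|\sum_{i\le j}\xi_i\Big|+\sup_{\chi\in\mathcal D}|\langle\chi,\xi\rangle|\Big).$$
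For Gaussian $\xi$, the first term has expectation at most $C\sqrt K$, by (10) applied to $(\xi_i^2)_i$. The second has expectation at most $(2\sqrt n+CK)/\sqrt K$, by Doob's inequality. This proves the claim.

**Step 3: comparing signal and noise coordinates.** We have $v=\langle a,t\rangle\theta+G^\top a$. By (F1) and Markov's inequality,
$$|v_S|\le\beta|t|+C(\sqrt k+\sqrt K)\le C'\sqrt{\eta N}.\tag{12}$$
The columns of $Z$ outside $\{1\}\cup S$ are standard Gaussian, and there are at least $d/2$ of them. For small $\eta$, (F4) shows that at least $d/4$ coordinates have $|v_j|\ge1/4$. With $\mu_0=\phi^{-1}(1/4)$, this gives
$$(d/4)^{1/q}\mu_0\le\|w\|_q\le\beta/(4\varepsilon).$$
By (4), at least $3k/4$ coordinates $j\in S$ have $w_j\ge\beta/(2\sqrt k)\ge(d/4s)^{1/q}\mu_0$. Since $r\ge q$,
$$\phi(Bx)\ge B^{q-1}\phi(x)\qquad(B\ge1,\ x\ge0).\tag{13}$$
So these coordinates have $v_j\ge\frac14(d/4s)^{1/p}$, and $|v_S|^2\ge\kappa N/200$. This contradicts (12) once $\eta$ is a small enough multiple of $\kappa$. $\square$

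### C.5 Proofs of Theorems 3.4 and 3.5(b)

Both proofs use only that $v=X^\top\tilde a$ for the unit vector $\tilde a=(y_ia_i)_i$. They are span arguments in the tradition of Warmuth and Vishwanathan (2005). By Lemma A.1(c), it suffices to show $\langle\theta,w\rangle\le h(w)/2$ for every nonzero solution.

**Theorem 3.4.** Fix a small $\eta$, and let $S=\{j:|\theta_j|>\eta/\sqrt s\}$, so that $|S|\le s/\eta^2$. Apply (F1) and (F4) to $X$ and the whole unit sphere of $\mathbb R^n$. They show that $|v_S|^2\le C(n+s/\eta^2)$ and that at least $d/2$ coordinates have $|v_j|\ge1/4$. Hence $\mu_0=\phi^{-1}(1/4)\le(2/d)^{1/q}\|w\|_q$.

Put $B^2=C(n+s/\eta^2)/(\eta s)\ge1$. We split $\sum_j|\theta_jw_j|$ into three parts.

- Outside $S$, the $\ell_p$ norm of $\theta$ is at most $(\eta/\sqrt s)^{1-2/p}=\eta^{1-2/p}\varepsilon$. This part is at most $\eta^{1-2/p}h(w)$.
- At most $\eta s$ coordinates of $S$ have $|v_j|>B$. On them, the $\ell_p$ norm of $\theta$ is at most $L\eta^{1/p}\varepsilon$. This part is at most $L\eta^{1/p}h(w)$.
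- On the rest of $S$, (13) gives $|w_j|\le(4B)^{p-1}\mu_0$. Since $\|\theta_S\|_1\le\sqrt s/\eta$, this part is at most $\eta^{-1}\big[4B(2s/d)^{1/p}\big]^{p-1}h(w)$.

Choose $\eta$ so that the first two parts sum to at most $h(w)/4$. Since $B^2(s/d)^{2/p}\le C(n+s)/(\eta^3N_q)$, the third is at most $h(w)/4$ for small $c$. $\square$

**Theorem 3.5(b).** Stationarity of (1) shows that a nonzero minimizer is a positive multiple of $Hv$. By Markov's inequality,
$$\langle\theta,Hv\rangle\le|XH\theta|\le10\sigma_1\sqrt n .$$
Apply (F2) with $U=\{H^{1/2}u:|u|\le1\}$. This gives
$$h(Hv)=|H^{1/2}X^\top\tilde a|\ge\sqrt{(2/\pi)\operatorname{tr}H}-C\sqrt{\sigma_1n}.$$
Since $\sigma_1\ge1$ and $\operatorname{tr}H\ge\sigma_1^2n/c$, the right side is at least $20\sigma_1\sqrt n$ for small $c$. $\square$
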